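# Extrapolation without Safeguards in the Alternating Partial Bregman Algorithm for ReLU-based Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated alternating partial Bregman (AAPB) algorithm of Wang, Qu, Cui and Han computes regularized ReLU-based matrix decompositions. Its convergence theory requires a weakly convex regularizer, a fixed kernel, and an inequality between Bregman distances that must be enforced at every iteration. The implemented method uses a constant extrapolation parameter and a changing kernel, and it is also applied to $\ell_0$ constraints. We prove convergence in these situations. For weakly convex regularizers, we replace the per-iteration inequality by one explicit condition on the initial objective value. We show by a periodic orbit that this condition has the optimal order as the extrapolation parameter $\beta$ tends to one. For arbitrary support constraints, we prove convergence for every constant $\beta\in[0,1)$, with a step size that is polynomial in $1-\beta$ and independent of the data, the dimensions and the starting point. This passes the limit $1/2$ of the standard theory for nonconvex regularizers. For semialgebraic objectives, the factors either tend to infinity or converge with finite length to a critical point.

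## 1 Introduction

A sparse nonnegative matrix $M\in\mathbb R^{m\times n}$ may have large rank and still equal $\max(0,X)$ for a matrix $X$ of small rank. Saul [18] used this observation to define a nonlinear matrix decomposition (NMD), and Seraghiti et al. [19] wrote $X$ in the factored form $UV$. Wang, Qu, Cui and Han [20] added regularizers and considered

$$
\min_{U,V,W}\ \tfrac12\|W-UV\|_F^2+H_1(U)+H_2(V)\quad\text{s.t.}\quad\max(0,W)=M. \tag{1}
$$

Their AAPB algorithm minimizes exactly in $W$. It then takes a Bregman proximal gradient step of size $\lambda$ in $Y=(U,V)$, starting from $\bar Y^k=Y^k+\beta_k(Y^k-Y^{k-1})$. Theorems 1 and 2 of [20] give an $O(1/K)$ rate and finite length of bounded sequences. They assume that the regularizer is weakly convex, that the kernel $\psi$ is fixed, and that

$$
(1+\lambda L)\,D_\psi(Y^k,\bar Y^k)\le q\,D_\psi(Y^{k-1},Y^k)\quad\text{for all }k, \tag{2}
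$$

where $q<1$ and $L$ is the relative smoothness constant.

The experiments of [20] lie outside these hypotheses. They use $\beta_k=0.6$ without testing (2), the kernel depends on $W^{k+1}$, and one application has an $\ell_0$ constraint. Gillis, Porcelli and Seraghiti [8] later proved subsequential convergence of two other algorithms for the unregularized model. They describe convergence of the earlier accelerated algorithms as open.

Conditions like (2) are standard for extrapolated Bregman methods. They are enforced by backtracking [14, 10] or by recomputing $\beta_k$ from the current iterates [15]. Fixed inertial parameters are available for different iterations, such as the mirror inertial scheme of [21]. In Euclidean geometry, fixed extrapolation has been analyzed for convex regularizers [22] and for unconstrained semialgebraic functions with locally Lipschitz gradients [11].

Sparsity constraints cause a second difficulty, even in Euclidean geometry. The usual descent argument for a nonconvex regularizer needs an inertial parameter below $1/2$ [17]. Other analyses impose restricted strong convexity [12], extrapolate only within a common support and use a line search [1], or test for sufficient decrease [13]. We know of no earlier guarantee for unmodified extrapolated hard thresholding with every $\beta<1$ and a general smooth loss.

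**Table 1.** Requirements for convergence.

| Reference | Kernel | Regularizer | Extrapolation |
|---|---|---|---|
| [22] | Euclidean | convex | fixed threshold |
| [17] | Euclidean | nonconvex | below $1/2$ |
| [1] | Euclidean | $\ell_0$ constraint | support test and line search |
| [14, 20] | fixed | weakly convex | condition of type (2) at each step |
| Theorem 1 | self-concordant, or the changing kernel of [20] | weakly convex | one initial condition |
| Theorem 2 | Euclidean or changing quartic | any support constraint | every constant $\beta<1$, with a small step |

**Contribution.** The algorithm is left unchanged throughout.

1. **Weakly convex regularizers.** Theorem 1 dispenses with (2). For (1) with nonnegative convex regularizers, it allows the full step $\lambda=1$ with $\beta=0.6$ whenever the initial objective is at most $\|M\|_F^2/4$. The admissible $\beta$ tends to one as either the step size or the initial objective tends to zero.
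2. **Sparsity constraints.** Theorem 2 dispenses with both (2) and weak convexity on every union of coordinate subspaces. It allows any $\beta<1$ and any feasible starting point.
3. **Global convergence and sharpness.** Theorem 3 gives finite length and rates as soon as the factors have a cluster point. Theorem 4 shows that fixed extrapolation can cycle on convex instances of (1), and that the condition of Theorem 1 is optimal up to a constant factor as $\beta\to1$.

Section 2 collects the tools and Section 3 recalls the algorithm. Section 4 contains the convergence analysis. Section 5 gives the consequences for (1) and the sharpness result, and Section 6 concludes.

## 2 Preliminaries

All norms are Euclidean or Frobenius norms. We write $t_\pm=\max(\pm t,0)$ and use $\partial$ for the limiting subdifferential. For a set $A$ of coordinates, $z_A$ is obtained from $z$ by zeroing the entries outside $A$. For a differentiable function $h$, put

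$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle.$$

**Definition 1** ([5]). The pair $(f,\psi)$ is *$L$-smooth adaptable* ($L$-smad) if $|D_f|\le LD_\psi$.

**Definition 2** ([16]). A convex $C^3$ function is *$\kappa$-self-concordant* if its restriction $g$ to any line satisfies $|g'''|\le2\kappa(g'')^{3/2}$.

For $\alpha\ge0$ and $c>0$, the kernel $\psi=\frac\alpha4\|\cdot\|^4+\frac c2\|\cdot\|^2$ is self-concordant with $\kappa=3\sqrt\alpha/c$. Direct expansion gives

$$
D_\psi(x,y)=\tfrac12(c+\alpha\|y\|^2)\|x-y\|^2+\tfrac\alpha4(\|x\|^2-\|y\|^2)^2. \tag{3}
$$

We use the Kurdyka–Łojasiewicz (KL) inequality in the following form, which is the semialgebraic case of [3, Theorem 14].

**Proposition 1.** Let $\Phi$ be proper, lower semicontinuous and semialgebraic, let $\mathcal B$ be bounded, and let $\ell\in\mathbb R$. There are $\theta\in[1/2,1)$ and $C,\eta>0$ such that

$$(\Phi(Z)-\ell)^\theta\le C\operatorname{dist}(0,\partial\Phi(Z))\quad\text{whenever }Z\in\mathcal B,\ \ \ell<\Phi(Z)<\ell+\eta.$$

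## 3 Algorithm

As in [20], we treat the general two-block problem

$$\min_{Y,W}\ \Phi(Y,W):=F(Y,W)+G(W)+H(Y),$$

with any constraints included in $G$ and $H$. We allow the kernel $\psi_W$ to depend on $W$.

> **Algorithm 1 (AAPB [20]).** Choose $Y^{-1}=Y^0\in\operatorname{dom}H$. For $k=0,1,\dots$:
>
> 1. Choose $W^{k+1}\in\operatorname{argmin}_W\{F(Y^k,W)+G(W)\}$ and set $\psi_k=\psi_{W^{k+1}}$.
> 2. Set $\bar Y^k=Y^k+\beta_k(Y^k-Y^{k-1})$, where $\beta_k\in[0,1)$.
> 3. Choose $Y^{k+1}\in\operatorname{argmin}_Y\{H(Y)+\langle\nabla_YF(\bar Y^k,W^{k+1}),Y\rangle+\lambda^{-1}D_{\psi_k}(Y,\bar Y^k)\}$.

### 3.1 The ReLU instance

Let $M\ge0$ be nonzero, and write $Y=(U,V)$ and $X(Y)=UV$. Let $G$ be the indicator of the closed convex set $\{W:\max(0,W)=M\}$, let $H\ge0$, and put

$$
F=\tfrac12\|W-X(Y)\|^2+Q(Y),\qquad \psi_W=\tfrac34\|Y\|^4+\tfrac12(\|W\|+c_0)\|Y\|^2. \tag{4}
$$

Here $Q\ge0$ is a convex quadratic with $c_0$-Lipschitz gradient. It represents the optional graph term of [20]; otherwise $Q=0$ and $c_0=0$. The pair $(F(\cdot,W),\psi_W)$ is $1$-smad; see [7] and [20, Proposition 1].

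The solution $w(Y)$ of Step 1 is the projection of $X(Y)$ onto $\operatorname{dom}G$. We have $\|w(Y)\|\ge\|M\|$ and $\|X(Y)\|\le\frac12\|Y\|^2$. Nonexpansiveness of the projection and bilinearity of $X$ give

$$
\|w(Y')-w(Y)\|\le\|X(Y')-X(Y)\|\le\tfrac12\|Y'+Y\|\,\|Y'-Y\|. \tag{5}
$$

## 4 Convergence analysis

The following assumption is in force throughout.

**Assumption 1.**

- (i) $F$ is $C^1$, the functions $G,H$ are proper and lower semicontinuous, $\Phi^*:=\inf\Phi>-\infty$, and the subproblems have solutions.
- (ii) For every $W\in\operatorname{dom}G$, the kernel $\psi_W$ is $C^1$ and $\sigma$-strongly convex on the whole space, and $(F(\cdot,W),\psi_W)$ is $L$-smad. Moreover, $0<\lambda\le1/L$.

Set

$$Z^k=(Y^k,W^k),\quad d_k=Y^k-Y^{k-1},\quad \varphi_k=\Phi(Y^k,W^{k+1}),\quad \Delta=\varphi_0-\Phi^*.$$

Let $D_0=0$ and $D_k=D_{\psi_{k-1}}(Y^{k-1},Y^k)$ for $k\ge1$. Step 1 gives $\varphi_k\le\Phi(Z^k)$. The function $h_k=\psi_k-\lambda F(\cdot,W^{k+1})$ satisfies

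$$0\le(1-\lambda L)D_{\psi_k}\le D_{h_k}\le(1+\lambda L)D_{\psi_k}.$$

We begin with the usual descent estimate, as in [14, 20].

**Lemma 1.** For every $k\ge0$,

$$
\lambda\Phi(Z^{k+1})+D_{h_k}(Y^{k+1},\bar Y^k)\le\lambda\varphi_k+D_{h_k}(Y^k,\bar Y^k). \tag{6}
$$

If $H+\mu\psi_k$ is convex, one may add $(1-\lambda\mu)D_{k+1}$ to the left side.

*Proof.* The point $Y^{k+1}$ minimizes $m_k=\lambda\Phi(\cdot,W^{k+1})+D_{h_k}(\cdot,\bar Y^k)$, which gives (6). The function $m_k$ differs from $\lambda H+\psi_k$ by an affine function. Under the additional hypothesis, $m_k-(1-\lambda\mu)\psi_k$ is therefore convex, with subgradient $-(1-\lambda\mu)\nabla\psi_k(Y^{k+1})$ at $Y^{k+1}$. Evaluate the subgradient inequality at $Y^k$. ∎

Our first two theorems establish the same property.

**Definition 3.** A run of Algorithm 1 is *dissipative with constant $C$* if $\varphi_k$ has a finite limit $\ell$ and, for all $k\ge0$,

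$$
\sum_{j\ge1}D_j\le C\lambda\Delta,\qquad \sum_{j>k}D_j\le C\big(\lambda(\varphi_k-\ell)_++D_k+D_{k+1}\big). \tag{7}
$$

In particular, $d_k\to0$ and $\min_{1\le k\le K}D_k\le C\lambda\Delta/K$. Thus (7) contains the conclusions of [20, Theorem 1].

### 4.1 Weakly convex regularizers

**Theorem 1.** Suppose that $H+\mu\psi_W$ is convex for all $W\in\operatorname{dom}G$, where $\mu\ge0$ and $q_0:=1-\lambda\mu>0$. Let $\beta=\sup_k\beta_k$. The run is dissipative in each of the following cases.

**(a)** For some $q\in[0,q_0)$, the inequality $(1+\lambda L)D_{\psi_k}(Y^k,\bar Y^k)\le qD_k$ holds for all $k$.

**(b)** The kernel is independent of $W$ and $\kappa$-self-concordant, and

$$\beta\sqrt{1+\lambda L}+2\kappa\sqrt{\lambda\Delta}<\sqrt{q_0}.$$

**(c)** The problem is the ReLU instance (4), $0<\lambda\le1$, and

$$
\beta\left(1+\tfrac52\tau\right)<\sqrt{q_0},\qquad\text{where}\quad
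\tau=\sqrt{\frac\lambda{q_0}}\,\frac{\varepsilon}{\max\{1,7-6\varepsilon\}},\quad \varepsilon=\frac{\sqrt{2\varphi_0}}{\|M\|}. \tag{8}
$$

Case (a) is the argument of [20], written for changing kernels. Cases (b) and (c) make no assumption on the later iterates.

*Proof.* Let $\Theta_k=\lambda(\varphi_k-\Phi^*)+q_0D_k$. In each case we find $q<q_0$ such that

$$
\Theta_k\le\Theta_0\quad\Longrightarrow\quad D_{h_k}(Y^k,\bar Y^k)\le qD_k. \tag{9}
$$

Lemma 1 and induction then give $\Theta_{k+1}\le\Theta_k-(q_0-q)D_k$ for all $k$. Hence $D_k\to0$, the values $\varphi_k$ converge, and summation gives (7) with $C=1/(q_0-q)$.

Case (a) is immediate. In the other cases we may assume $d_k\ne0$. The premise of (9) gives $\varphi_k\le\varphi_0$ and $D_k\le\lambda\Delta/q_0$.

*Case (b).* Put $g(t)=\psi(Y^k+td_k)$ and $r=\kappa\sqrt{g''(0)}$. The function $(g'')^{-1/2}$ is $\kappa$-Lipschitz, so $g''(-t)\ge g''(0)/(1+rt)^2$ for $t\ge0$. By Jensen's inequality,

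$$D_k=\int_0^1(1-t)g''(-t)\,dt\ge\frac{g''(0)}{2(1+r/3)^2}.$$

With $s_0=2\kappa\sqrt{\lambda\Delta/q_0}<1$, it follows that

$$\frac{1-r}{1+r/3}=1-\frac43\,\frac r{1+r/3}\ge1-\frac43\kappa\sqrt{2D_k}\ge1-s_0.$$

In particular $r<1$, and

$$D_\psi(Y^k,\bar Y^k)=\int_0^{\beta_k}tg''(t)\,dt\le\frac{\beta^2g''(0)}{2(1-r)^2}\le\frac{\beta^2D_k}{(1-s_0)^2}.$$

Thus (9) holds with $q=(1+\lambda L)\beta^2/(1-s_0)^2<q_0$.

*Case (c).* Write $b=\beta_k$, $c_k=\|W^{k+1}\|+c_0$, $R_k=X(Y^k)-W^{k+1}$, and

$$\omega=c_{k-1}+3\|Y^k\|^2,\qquad v=\|d_k\|^2,\qquad a=\tfrac12(\|Y^k\|^2-\|Y^{k-1}\|^2).$$

By (3), $E:=2D_k=\omega v+6a^2$. Since $\|R_k\|\le\varepsilon\|M\|$, we have $\|X(Y^k)\|\ge(1-\varepsilon)\|M\|$. Therefore $\omega\ge\|M\|\max\{1,7-6\varepsilon\}$. Using $\Delta\le\varphi_0$, we obtain

$$\sqrt E\le\tau\omega,\qquad\lambda\|R_k\|\le\tau\omega.$$

These bounds, (5), and the elementary inequality $6|a|(E-6a^2)\le E^{3/2}$ yield

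$$
v^2\le\tau^2E,\quad 6|a|v\le\tau E,\quad \lambda\|R_k\|v\le\tau E,\quad |c_k-c_{k-1}|v\le(0.6\tau+0.5\tau^2)E. \tag{10}
$$

Since $\|\bar Y^k\|^2-\|Y^k\|^2=b(2a+(1+b)v)$, formula (3) gives

$$2D_{\psi_k}(Y^k,\bar Y^k)=b^2\Big[E+(c_k-c_{k-1})v+6(1+2b)av+\tfrac32(1+b)(1+3b)v^2\Big].$$

Next put $S=X(\bar Y^k)-X(Y^k)$. Bilinearity of $X$ and convexity of $Q$ give

$$2D_{F(\cdot,W^{k+1})}(Y^k,\bar Y^k)\ge\|S\|^2+2\langle R_k+S,b^2X(d_k)\rangle\ge-b^2\big(\|R_k\|v+\tfrac14v^2\big).$$

Combining these estimates with (10), we obtain

$$D_{h_k}(Y^k,\bar Y^k)\le\beta^2\big[1+(2.6+2\beta)\tau+(2.25+6\beta+4.5\beta^2)\tau^2\big]D_k.$$

The bracket is at most $(1+2.5\tau)^2$ provided that

$$(4.5\beta^2+6\beta-4)\tau\le2.4-2\beta.$$

For $\beta\le1/3$, the left side is nonpositive. For $\beta>1/3$, condition (8) bounds it by $6.5\beta\tau\le2.6(1-\beta)\le2.4-2\beta$. Hence (9) holds with $q=\beta^2(1+2.5\tau)^2<q_0$. ∎

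### 4.2 Sparsity constraints

Let $\mathcal A$ be any nonempty family of sets of coordinates. In this subsection, $H$ is the indicator of

$$
\{Y:\operatorname{supp}Y\subset A\text{ for some }A\in\mathcal A\}. \tag{11}
$$

This covers bounds on the number of nonzero entries in each factor, row or column, as well as group sparsity.

**Assumption 2.** Step 1 has a unique solution $w(Y)$ for every $Y$, and $\psi_{w(Y)}=\frac\alpha4\|\cdot\|^4+\frac{c(Y)}2\|\cdot\|^2$ with $\alpha\ge0$. There are $R>0$ and $L_0\ge L$ such that, with

$$\rho(Y)=R+\|Y\|,\qquad\omega(Y)=c(Y)+\alpha\|Y\|^2,$$

the following hold for every $Y$ and all $Y',Y''$ within distance $\rho(Y)$ of $Y$:

- (i) $\alpha R^2\le c(Y)$ and $|c(Y')-c(Y)|\le\alpha\rho(Y)\|Y'-Y\|$;
- (ii) $\|\nabla_YF(Y,w(Y))\|\le L_0\,\omega(Y)\rho(Y)$;
- (iii) $\|\nabla_YF(Y'',w(Y'))-\nabla_YF(Y,w(Y))\|\le L_0\,\omega(Y)(\|Y''-Y\|+\|Y'-Y\|)$.

Part (i) implies $\alpha\rho(Y)^2\le2\omega(Y)$, which we use repeatedly.

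**Remark 1.** The ReLU instance with $Q=0$ and $c_0=0$ satisfies Assumption 2 with $\alpha=L_0=3$ and $R=\sqrt{\|M\|/3}$. Indeed, the right side of (5) is at most $\frac32\rho\|Y'-Y\|$, which gives (i). The gradient is $(EV^{\mathsf T},U^{\mathsf T}E)$ with $E=X(Y)-w(Y)$. This expression is bilinear in $(E,Y)$, its norm is at most $\|E\|\|Y\|$, and $\|E\|\le\omega$. This gives (ii) and bounds the left side of (iii) by

$$\omega\|Y''-Y\|+3\rho^2(\|Y''-Y\|+\|Y'-Y\|).$$

Assumption 2 also holds for any one-block loss $f$ with $L$-Lipschitz gradient. Take $\alpha=0$, $c=1$, $L_0=L$ and $R>\|\nabla f(0)\|/L$. Algorithm 1 is then iterative hard thresholding with Nesterov extrapolation.

**Theorem 2.** There are absolute constants $c_*,p_*,C_*>0$ with the following property. Let $H$ be the indicator of (11), let Assumption 2 hold, and let $\beta_k\equiv\beta\in[0,1)$. If

$$\lambda L_0\le c_*(1-\beta)^{p_*},$$

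then every run of Algorithm 1 is dissipative with constant $C_*(1-\beta)^{-8}$.

Write $\gamma=1-\beta$. In the one-step energy balance, a change of support can cost $\frac12\|d_{k+1}\|^2$, while damping supplies only $\gamma\|d_{k+1}\|^2$. This is the origin of the limit $1/2$. We show that such losses cannot accumulate: if the gradient is nearly constant over a time window, their sum is controlled by terms at the two ends of the window. The key estimate concerns a single coordinate that is switched on and off arbitrarily.

**Lemma 2.** Let $\beta\in[1/4,1)$, $n\ge1$ and $\chi_0,\dots,\chi_n\in\{0,1\}$. Suppose that real numbers $x_j,z_j,u$ satisfy $x_0=\chi_0x_0$ and

$$x_{j+1}=\chi_{j+1}z_j,\qquad|z_j-x_j-\beta(x_j-x_{j-1})-u|\le\eta\qquad(0\le j<n).$$

Let $b\ge0$ bound $|x_j|$ and $|z_j|$ at the indices where $\chi_j\ne\chi_{j+1}$. Put

$$P=\sum_{j=0}^{n-1}(1-\chi_{j+1})x_jz_j,\quad J=\sum_{j=0}^{n-1}(\chi_j-\chi_{j+1})z_j^2,\quad E=(x_0-x_{-1})^2+(\chi_0+\chi_n)u^2.$$

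Then, for an absolute constant $C$,

$$P\le\frac{1+\gamma^{-2}}{\beta\gamma}\,J+C\gamma^{-7}\big(E+n^3\eta(b+\eta)\big).$$

*Proof.* By changing signs, assume $u\ge0$. An *episode* is a maximal integer interval $[p,q]\subset[0,n]$ on which $\chi_j=1$. If $p\ge1$, it has the *entry value* $e=x_p=z_{p-1}$. It is *finished* if $q<n$.

For a finished episode, keep $x_{p-1}$ and $x_p$, and run the recursion without errors at steps $p,\dots,q$. Denote the resulting values of $x_q,z_q$ by $\hat x,\hat z$. They differ from the true values by at most $n\eta/\gamma$. There are at most $n$ entries and $n$ finished episodes, so

$$
P=\sum\hat x\hat z+\mathcal R,\qquad J=\sum\hat z^2-\sum e^2+\mathcal R. \tag{12}
$$

Here $\mathcal R$ denotes any quantity bounded in modulus by $C\gamma^{-2}n^3\eta(b+\eta)$.

Call a finished episode *good* if $p=0$ or $\hat x>0$, and *bad* otherwise. For a good episode, put $S=\max\{\hat x^2,\hat x\hat z\}$. When $p\ge1$, the error-free recursion reads

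$$z_j=\beta x_j+t_j,\qquad t_j=e+(j-p+1)u\qquad(p-1\le j\le q),$$

with $x_{p-1}=0$. The sequence $t_j$ is nondecreasing.

*Good episodes with $p\ge1$.* From $0<\hat x=\sum_{i=0}^{q-p}\beta^it_{q-1-i}$ we get $t_q\ge\max\{e_+,\gamma\hat x\}$. Hence $\hat z\ge\hat x$ and $S=\hat x\hat z\le t_q\hat x/\gamma$. It follows that

$$
\hat z^2-e_+^2\ge\beta^2\hat x^2+2\beta t_q\hat x\ge\beta\hat x^2+\beta\gamma S. \tag{13}
$$

*A good episode with $p=0$.* Here $\chi_0=1$ and $|\hat z-\hat x|\le V:=|x_0-x_{-1}|+u/\gamma$. Since $\beta+\beta\gamma=1-\gamma^2$,

$$
\beta\hat x^2+\beta\gamma S\le(1-\gamma^2)(|\hat z|+V)^2\le\hat z^2+2\gamma^{-4}E. \tag{14}
$$

*Bad episodes.* Here $e\le0$, since $e>0$ would force $\hat x>0$. The recursion gives $\hat x,\hat z\ge-e_-/\gamma$ and $\hat z-\hat x\le u/\gamma$. Together with $\hat x\le0$, these imply

$$
\hat x\hat z\le\gamma^{-2}e_-^2,\qquad\beta\hat x^2\le\hat z^2+\gamma^{-3}u^2. \tag{15}
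$$

*Entries.* Every entry satisfies $|e-(u-\beta y)|\le\eta':=2n\eta/\gamma$. Here $y=x_{-1}-x_0$ if $p=1$. If another episode ends at $p-2$, then $y$ is the value $\hat x$ of that episode. In all other cases $y=0$. For nonnegative $t,s$, the inequality $t\le s+\eta'$ implies $t^2\le s^2+2t\eta'$. Therefore

$$
e_-^2\le\beta y_+^2+2b\eta',\qquad e_+^2\le\beta y^2+u^2/\gamma+2b\eta'. \tag{16}
$$

We now account for each term $-e^2$ in (12).

- A positive entry of a finished episode is already included in (13).
- A negative entry is charged, by (16), to the term $\beta\hat x^2$ of the preceding good episode, or to $E$ if $p=1$. If $y\le0$, only the error term remains.
- At most one positive entry belongs to an unfinished episode, and then $\chi_n=1$. By (16), it is charged to $E$ and to $\beta\hat x^2$ for the preceding episode, if there is one. If that episode is bad, we use its term $\hat z^2$ and the second inequality in (15).

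No episode precedes two entries, so no term is charged twice. Thus

$$J\ge\beta\gamma\sum_{\rm good}S-C\gamma^{-4}E+\mathcal R.$$

The first inequalities in (15) and (16) also give

$$P\le(1+\gamma^{-2})\sum_{\rm good}S+\gamma^{-2}(E+\mathcal R).$$

Eliminating $\sum S$ proves the lemma. ∎

For the rest of this subsection, $N$ is a window length to be chosen below. The constants implicit in $O(\cdot)$ are bounded by fixed polynomials in $N$ and $1/\gamma$ with absolute coefficients. A number is *small* if it is at most the reciprocal of a suitable such polynomial. The letter $C$ denotes absolute constants.

**Lemma 3.** There is $B=C\gamma^{-7}\ge1$, independent of $N$, with the following property. Let $k<K\le k+N$, $\rho=\rho(Y^k)$, $\omega=\omega(Y^k)$ and $\delta^2=\sum_{j=k}^K\|d_j\|^2$. If $\delta\le\nu\rho$ and $\lambda L_0\le\nu$ with $\nu$ small, then

$$
\tfrac14\omega\|d_j\|^2\le D_j\le2\omega\|d_j\|^2\qquad(k\le j\le K), \tag{17}
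$$

$$
\frac\gamma3\sum_{j=k+1}^K\|d_j\|^2\le B\|d_k\|^2+O(\nu\delta^2+\nu\lambda L_0\rho^2), \tag{18}
$$

$$
\frac\gamma8\sum_{j=k+1}^KD_j\le\lambda(\varphi_k-\varphi_K)+B(D_k+D_{k+1}+D_{K-1}+D_K). \tag{19}
$$

*Proof.* The points $Y^{k-1},\dots,Y^K$ and the associated extrapolated points lie within $O(\delta)$ of $Y^k$. For any two such points $Y',Y''$, Assumption 2(i) gives

$$c(Y')+\alpha\|Y''\|^2=\omega(1+O(\delta/\rho)).$$

Together with (3), this proves (17).

*Step 1: thresholding.* For each $j$, choose $A_j\in\mathcal A$ containing $\operatorname{supp}Y^j$. For $k\le j<K$, define

$$g_j=\nabla_YF(\bar Y^j,W^{j+1}),\quad\omega_j^+=c(Y^j)+\alpha\|Y^{j+1}\|^2,\quad z_j=\frac{\nabla\psi_j(\bar Y^j)-\lambda g_j}{\omega_j^+}.$$

The minimum of $\psi_j-\langle p,\cdot\rangle$ over vectors supported in $A$ is a strictly decreasing function of $\|p_A\|$. Hence $A_{j+1}$ maximizes $\|(z_j)_A\|$ over $\mathcal A$, and $Y^{j+1}=(z_j)_{A_{j+1}}$. In particular,

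$$
\|(z_j)_{A_j\setminus A_{j+1}}\|\le\|(z_j)_{A_{j+1}\setminus A_j}\|=\|(d_{j+1})_{A_{j+1}\setminus A_j}\|. \tag{20}
$$

Also, $Y^j=-d_{j+1}$ on $A_j\setminus A_{j+1}$.

*Step 2: freezing the coefficients.* Put

$$r_j=z_j-Y^{j+1},\qquad u_j=z_j-\bar Y^j=d_{j+1}-\beta d_j+r_j,$$

$$g=\nabla_YF(Y^k,W^{k+1}),\qquad\Gamma=\omega I+2\alpha Y^k(Y^k)^{\mathsf T},\qquad u=-\lambda\Gamma^{-1}g,$$

where $Y^k$ is viewed as a vector. Then $\omega I\preceq\Gamma\preceq3\omega I$ and $\|u\|\le\lambda L_0\rho$. The definition of $z_j$ and Assumption 2(iii) give

$$\omega_j^+u_j+\alpha\langle Y^{j+1}+\bar Y^j,\,d_{j+1}-\beta d_j\rangle\bar Y^j=-\lambda g_j=-\lambda g+O(\nu\omega\delta).$$

It follows that $u_j,r_j=O(\nu\rho)$. Since $r_j\perp Y^{j+1}$, we have $\langle Y^k,r_j\rangle=O(\nu\rho\delta)$, and hence $\Gamma r_j=\omega r_j+O(\nu\omega\delta)$. In the last display, replace $\omega_j^+$ by $\omega$ and the points $Y^{j+1},\bar Y^j$ by $Y^k$. This yields

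$$
-\lambda g=\Gamma(d_{j+1}-\beta d_j)+\omega r_j+O(\nu\omega\delta),\qquad u_j=u+O(\nu\delta). \tag{21}
$$

*Step 3: the cost of support changes.* Let $P=\sum_{j=k}^{K-1}\langle r_j,Y^j\rangle$. Take the inner product of the first identity in (21) with $d_{j+1}$ and sum. Young's inequality in the norm induced by $\Gamma$ gives

$$-\frac\lambda\omega\langle g,Y^K-Y^k\rangle\ge\gamma\sum_{j=k+1}^K\|d_j\|^2-\tfrac32\|d_k\|^2-P-O(\nu\delta^2).$$

If $\beta<1/4$, then (20) gives $P\le\frac12\sum_{j=k+1}^K\|d_j\|^2$, and $\gamma-\frac12\ge\gamma/3$.

If $\beta\ge1/4$, apply Lemma 2 to each coordinate $i$, with $\chi$ recording membership in $A_k,\dots,A_K$. By (20), $\sum_iJ_i\le0$, and we may take $\sum_ib_i^2\le2\delta^2$. By (21), we may take $\sum_i\eta_i^2=O(\nu^2\delta^2)$. The error terms therefore sum to $O(\nu\delta^2)$, independently of the dimension.

In both cases,

$$
-\frac\lambda\omega\langle g,Y^K-Y^k\rangle\ge\frac\gamma3\sum_{j=k+1}^K\|d_j\|^2-C\gamma^{-7}\big(\|d_k\|^2+\|u_{A_k}\|^2+\|u_{A_K}\|^2\big)-O(\nu\delta^2). \tag{22}
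$$

Both the left side and $\|u\|^2$ are $O(\nu\lambda L_0\rho^2)$. This proves (18).

Finally, (20) and (21) give

$$\|u_{A_k}\|\le\|d_k\|+2\|d_{k+1}\|+O(\nu\delta),\qquad\|u_{A_K}\|\le\|d_{K-1}\|+\|d_K\|+O(\nu\delta).$$

By Assumption 2(iii),

$$\lambda\varphi_K\le\lambda\Phi(Y^K,W^{k+1})\le\lambda\varphi_k+\lambda\langle g,Y^K-Y^k\rangle+O(\nu\omega\delta^2).$$

Insert these bounds into (22), use (17), and absorb the error term for small $\nu$. This proves (19). ∎

*Proof of Theorem 2.* Take $N=\lceil64B/\gamma\rceil$. Let $s$ be small and suppose $\lambda L_0\le s^2$. Since $N$ is bounded by a polynomial in $1/\gamma$, this restriction has the stated form.

*Step 1: every window is admissible.* Call $k$ *slow* if $\|d_k\|\le s\rho(Y^k)$. The index $0$ is slow.

If $\|d_j\|\le\rho(Y^j)/12$, compare $Y^{j+1}$ with $Y^j$ in Step 3 of the algorithm. Formula (3) and Assumption 2 give

$$\tfrac14\|d_{j+1}-\beta d_j\|^2\le6\|d_j\|^2+2\lambda L_0\rho(Y^j)\|d_{j+1}\|,$$

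and consequently

$$
\|d_{j+1}\|\le C\big(\|d_j\|+\lambda L_0\rho(Y^j)\big). \tag{23}
$$

For a slow index $k$ and $\rho=\rho(Y^k)$, we claim that

$$
\sum_{j=k+1}^{k+n}\|d_j\|^2\le6B\gamma^{-1}s^2\rho^2\qquad(0\le n\le N). \tag{24}
$$

This is trivial for $n=0$. If it holds for $n-1$, then (23) shows that Lemma 3 applies to $[k,k+n]$ with $\nu=O(s)$. The right side of (18) is at most $Bs^2\rho^2+O(s^3\rho^2)\le2Bs^2\rho^2$. This proves the claim.

By (24) with $n=N$, some $j\in(k,k+N]$ satisfies $\|d_j\|\le s\rho/2\le s\rho(Y^j)$. Thus consecutive slow indices are at most $N$ apart, and

$$
\|d_j\|=O(s\rho(Y^j))\qquad\text{for all }j. \tag{25}
$$

Lemma 3 therefore applies to every window of length at most $N$.

*Step 2: averaging.* For arbitrary $k<K$, sum (19) over the windows

$$[\max(i,k),\min(i+N,K)],\qquad k-N<i<K.$$

Each step between $k$ and $K$ is covered $N$ times. Each interior index occurs once as a left endpoint and once as a right endpoint, while $k$ and $K$ each occur $N$ times. With $\Sigma=\sum_{j=k+1}^KD_j$, we obtain

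$$\frac{N\gamma}8\Sigma\le N\lambda(\varphi_k-\varphi_K)+4B\Sigma+2NB(D_k+D_{k+1}+D_{K-1}+D_K).$$

By the choice of $N$,

$$
\frac\gamma{16}\sum_{j=k+1}^KD_j\le\lambda(\varphi_k-\varphi_K)+2B(D_k+D_{k+1}+D_{K-1}+D_K). \tag{26}
$$

*Step 3: removing the terminal terms.* Since $\lambda L\le1/2$, inequality (6) at $k=0$, together with (3) and (17), gives $D_1\le8\lambda\Delta$. Put $E_K=\sum_{j\le K}D_j$. Inequality (26) with $k=0$ yields

$$E_K\le C_1\lambda\Delta+C_1(E_K-E_{K-2})\qquad(K\ge2),$$

where $C_1=C\gamma^{-8}>1$. Thus $y_K=E_K-C_1\lambda\Delta$ satisfies $y_K\ge\frac{C_1}{C_1-1}y_{K-2}$.

If some $y_K$ were positive, $E_K$ would grow at least like $(1+1/C_1)^{K/2}$. But (25) and Assumption 2(i) show that $\rho(Y^j)$ and $\omega(Y^j)$ grow by a factor of at most $1+O(s)$ per step. By (17), $E_K$ is then at most a constant multiple of $K(1+O(s))^K$. This is a contradiction for small $s$.

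Hence $\sum_jD_j\le C_1\lambda\Delta$. Letting first $K$ and then $k$ tend to infinity in (26) gives $\limsup\varphi_k\le\liminf\varphi_k<\infty$. Since $\varphi_k\ge\Phi^*$, the values converge. Letting $K\to\infty$ in (26) now gives the second inequality in (7). ∎

### 4.3 Global convergence

**Assumption 3.** The function $\Phi$ is semialgebraic and $\nabla F$ is locally Lipschitz. The gradients $\nabla\psi_W$ are Lipschitz on bounded sets, uniformly for bounded $W$. The sequence $W^{k+1}$ is bounded on every set of indices on which $Y^k$ is bounded.

For the ReLU instance, this only requires $H$ to be semialgebraic.

**Theorem 3 (Global convergence).** Let Assumption 3 and the hypotheses of Theorem 1 or Theorem 2 hold. Then either $\|Y^k\|\to\infty$, or all of the following hold.

- (i) $\sum_k\|Y^{k+1}-Y^k\|<\infty$, so $Y^k$ has a limit $Y^*$. Every cluster point of $Z^k$ is a critical point of $\Phi$.
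- (ii) Let $\theta$ be an exponent from Proposition 1 for the bounded set $\{Z^k\}$ and $\ell=\lim\varphi_k$. If $\theta=1/2$, then $Y^k\to Y^*$ R-linearly. Otherwise, $\|Y^k-Y^*\|=O(k^{-(1-\theta)/(2\theta-1)})$.
- (iii) If $W^{k+1}=w(Y^k)$ for a locally Lipschitz map $w$, then $Z^k$ has finite length and converges at the same rate.

*Proof.* We adapt the KL argument of [2, 4] to the tail estimate (7), which takes the place of monotone descent. Constants may now depend on the run.

Suppose that $Y^k$ has a cluster point $Y^*$, and put

$$\mathcal K=\{k\ge2:\|Y^k-Y^*\|\le1\},\qquad T_k=\sum_{j\ge k-1}D_j,\qquad b_k=(T_k-T_{k+3})^{1/2}.$$

Since $d_k\to0$, the points $Y^{k-1}$, $\bar Y^{k-1}$ and $W^k$ are bounded for $k\in\mathcal K$. By the optimality conditions, $\partial\Phi(Z^k)$ contains the vector with components

$$\nabla_YF(Z^k)-\nabla_YF(\bar Y^{k-1},W^k)-\lambda^{-1}\big(\nabla\psi_{k-1}(Y^k)-\nabla\psi_{k-1}(\bar Y^{k-1})\big)$$

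and $\nabla_WF(Z^k)-\nabla_WF(Y^{k-1},W^k)$. As $D_j\ge\frac\sigma2\|d_j\|^2$, we get

$$
\operatorname{dist}(0,\partial\Phi(Z^k))\le Cb_k\qquad(k\in\mathcal K). \tag{27}
$$

By (6), $\varphi_k\le\Phi(Z^k)\le\varphi_{k-1}+C\|d_{k-1}\|^2$ on $\mathcal K$. Thus $\Phi(Z^k)\to\ell$ along $\mathcal K$. Proposition 1 gives $(\varphi_k-\ell)_+^\theta\le Cb_k$ for large $k\in\mathcal K$. Using (7), $2\theta\ge1$ and $b_k\to0$, we obtain

$$
T_k^\theta\le Cb_k. \tag{28}
$$

By concavity of $t^{1-\theta}$,

$$\|d_{k+1}\|\le Cb_k\le C'\big(T_k^{1-\theta}-T_{k+3}^{1-\theta}\big).$$

Starting at a large index $k_0$, the length traveled up to and including a first exit from the unit ball about $Y^*$ is therefore at most $3C'T_{k_0}^{1-\theta}$. Choose $k_0$ with $\|Y^{k_0}-Y^*\|+3C'T_{k_0}^{1-\theta}<1$. Then there is no exit, the length is finite, and $\|Y^k-Y^*\|\le3C'T_k^{1-\theta}$ for $k\ge k_0$.

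Let $Z^k\to(Y^*,W^*)$ along a subsequence. Comparing with $Y^*$ and $W^*$ in the two subproblems gives $\limsup H(Y^k)\le H(Y^*)$ and $\limsup G(W^k)\le G(W^*)$ along it. By lower semicontinuity, $\Phi(Z^k)\to\Phi(Y^*,W^*)$. Criticality follows from (27), which proves (i).

By (28), $T_k^{2\theta}\le C(T_k-T_{k+3})$. For $\theta=1/2$, this gives geometric decay. For $\theta>1/2$, it gives $T_{k+3}^{1-2\theta}-T_k^{1-2\theta}\ge(2\theta-1)/C$ as long as the tails are positive. Hence $T_k=O(k^{-1/(2\theta-1)})$, which proves (ii). Part (iii) follows from the Lipschitz property of $w$. ∎

**Remark 2.** Some hypothesis on the $W$-update is needed in (iii), although none appears in [20, Theorem 2]. Take $F=\psi=Y^2/2$, $H=0$, $\lambda=1/2$, $\beta_k=0$, and let $G$ be the indicator of $\{0,1\}$. Then $Y^k=2^{-k}$ is never critical, while $W^k$ may alternate between $0$ and $1$. For the ReLU instance, the hypothesis holds by (5).

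## 5 Parameter choices for the ReLU model

Combining Theorems 1–3 with Remark 1 gives the following statement for the algorithm with the changing kernel (4).

**Corollary 1.** Suppose that one of the following holds.

- (i) $H\ge0$ is convex and semialgebraic, $\lambda=1$, $\varepsilon\le1$, and
$$\sup_k\beta_k<\frac{14-12\varepsilon}{14-7\varepsilon}.$$
- (ii) $H\ge0$ is convex and semialgebraic, $\lambda\le1$, $\beta_k\le\beta<1$, and
$$\lambda\varphi_0\le\tfrac2{25}(1-\beta)^2\|M\|^2.$$
- (iii) $H$ is the indicator of (11), $Q=0$, $c_0=0$, $\beta_k\equiv\beta<1$, and $\lambda\le\frac13c_*(1-\beta)^{p_*}$.

Then $\min_{1\le k\le K}D_k=O(1/K)$. Either $\|(U^k,V^k)\|\to\infty$, or $(U^k,V^k,W^k)$ converges with finite length to a critical point. The first alternative is impossible when $H$ is coercive.

The bound in (i) exceeds $0.6$ for $\varepsilon=1/\sqrt2$, exceeds $0.76$ for $\varepsilon=1/2$, and exceeds $0.96$ for $\varepsilon=1/10$. For comparison, (2) with $\lambda L=1$ restricts $\beta$ to values below $1/\sqrt2$ even for the Euclidean kernel. The corollary covers cases (i)–(iv) and (vi) of [20, Table 2]. The objective in the remaining case (v) is unbounded below.

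The dependence on the initial objective in (i) and (ii) cannot be removed.

**Theorem 4 (Sharpness).** There are absolute constants $C>0$ and $\beta_*<1$ with the following property. For every $\beta\in(\beta_*,1)$ and every $\lambda\in(0,1]$, there are an instance of (1) and a starting point such that:

- $m=n=3$, the factorization rank is two, and $\|M\|=1$;
- $H_1,H_2$ are nonnegative convex polyhedral functions, and $\Phi$ is convex;
- $\lambda\varphi_0\le C(1-\beta)^2$;
- Algorithm 1 with $\beta_k\equiv\beta$ reaches a nonconstant periodic orbit.

The proof prescribes an orbit and then interpolates a convex function, a strategy used for the heavy-ball method in [9]. Here the variation of the kernel's Hessian sustains the orbit.

*Proof.* Let $M=e_1e_1^{\mathsf T}$, and let $H_2$ be the indicator of the single matrix $V=[e_1\ 0]^{\mathsf T}$. Let $H_1([e_1\ y])=\tilde H(y)$ for $y\in\mathbb R^3$, with $H_1=+\infty$ elsewhere. On this affine space $UV=M$. Thus $\Phi$ is convex whenever $\tilde H$ is convex. Moreover, $W^k=M$ and the gradient in Step 3 vanishes.

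Up to a constant, the kernel is $\phi(y)=\frac34\|y\|^4+\frac72\|y\|^2$. The iteration is characterized by

$$
\nabla\phi(\bar y_j)-\nabla\phi(y_{j+1})\in\lambda\,\partial\tilde H(y_{j+1}). \tag{29}
$$

*Step 1: the periodic orbit.* For small parameters $h,a,b\ge0$, define

$$r(t)=1+a\sin t,\qquad p(t)=r(t)\big(\cos(t+a\sin t),\ \sin(t+a\sin t),\ 0\big),$$

$$\bar p(t)=p(t-h)+(1-bh)\big(p(t-h)-p(t-2h)\big),\qquad\xi(t)=\frac{\nabla\phi(\bar p(t))-\nabla\phi(p(t))}{h^2}.$$

By Taylor's formula, $\xi$ extends smoothly in all variables to $h=0$, where it equals $-\nabla^2\phi(p)(\ddot p+b\dot p)$.

Let $I(h,a,b)=\int_0^{2\pi}\langle\xi,\dot p\rangle\,dt$. We have

$$\phi'''(p)[\dot p,\dot p,\dot p]=18r\dot r\big(\dot r^2+r^2(1+\dot r)^2\big).$$

The terms that are odd in $\dot r$ integrate to zero, so integration by parts gives

$$
I(0,a,b)=18\int_0^{2\pi}r^3\dot r^2\,dt-b\int_0^{2\pi}\langle\nabla^2\phi(p)\dot p,\dot p\rangle\,dt. \tag{30}
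$$

Define also

$$\Lambda(t,s)=\int_0^s\langle\xi(t+v)-\xi(t),\dot p(t+v)\rangle\,dv.$$

The quotient $\Lambda/s^2$ extends continuously in all variables to $s=0$. When $h=a=b=0$, we have $\xi=16p$ and $\Lambda=16(1-\cos s)$. By compactness, there is $a_0\in(0,1)$ such that $\Lambda\ge0$ for all $t$, all $|s|\le\pi$ and all $h,a,b\in[0,a_0]$.

By (30), we can fix $b_0\in(0,a_0/2]$ such that $I(0,0,b)<0<I(0,a_0,b)$ for $b\in[b_0,2b_0]$. For $\beta$ close to one, set

$$N=\left\lceil\frac{2\pi b_0}{1-\beta}\right\rceil,\qquad h=\frac{2\pi}N,\qquad b=\frac{1-\beta}h\in[b_0,2b_0].$$

The two signs persist for small $h$, so some $a\in(0,a_0)$ satisfies $I(h,a,b)=0$. Then $\Lambda$ is $2\pi$-periodic in $s$, and hence is nonnegative everywhere. Put $y_j=p(jh)$ for $j\ge0$, and

$$H_0(y)=\max_{0\le j<N}\left\{\int_0^{jh}\langle\xi,\dot p\rangle\,dt+\langle\xi(jh),y-y_j\rangle\right\}.$$

At $y_i$, the $i$th affine function exceeds the $j$th by $\Lambda(jh,(i-j)h)\ge0$. Thus $\xi(ih)\in\partial H_0(y_i)$, and (29) holds for $j\ge1$ with $\lambda\tilde H$ replaced by $h^2H_0$. The Lipschitz constant of $H_0$ is bounded by an absolute constant.

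*Step 2: reaching the orbit from rest.* Let $A$ be a large constant. For $j=0,-1,\dots,-N$, choose $\xi_{j+1}\in\partial H_0(y_{j+1})$ and define $\bar y_j$ and $y_{j-1}$ by

$$\nabla\phi(\bar y_j)=\nabla\phi(y_{j+1})+h^2\xi_{j+1}-\mathbf 1_{\{j=0\}}Ah(7+3\|y_1\|^2)e_3,\qquad y_{j-1}=y_j-\frac{\bar y_j-y_j}\beta.$$

This is possible because $\nabla\phi$ is a bijection. With $v_j=y_{j-1}-y_j$, we have

$$\beta v_j=v_{j+1}+y_{j+1}-\bar y_j.$$

Here $v_1=O(h)$ and $y_1-\bar y_0=Ahe_3+O_A(h^2)$. For $j<0$, strong convexity of $\phi$ gives $y_{j+1}-\bar y_j=O(h^2)$. Therefore

$$\beta^{i+1}v_{-i}=Ahe_3+O(h)\qquad(0\le i\le N).$$

The last implicit constant is independent of $A$ once $h$ is small enough in terms of $A$.

Since $\beta^{-N-1}=O(1)$, we can fix an absolute $A$ so that every $v_{-i}$ makes an angle of at most $10^\circ$ with $e_3$. We can require the same of every $y_{-N}-y_j$ with $j>-N$. Indeed, for $j\le0$ this vector is a sum of vectors $v_{-i}$, and for $j>0$ it equals $A'e_3+O(1)$ with $A'\ge2\pi A$. All the points lie in a fixed box $\mathcal B=[-C,C]^2\times[0,C]$.

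Choose $\xi_{-N}\in\partial H_0(y_{-N})$ and put

$$\zeta=\nabla\phi(y_{-N-1})-\nabla\phi(y_{-N})-h^2\xi_{-N}.$$

Every average of Hessians of $\phi$ has condition number at most three. By Kantorovich's inequality [6], it turns a vector by at most $30^\circ$. Hence, for small $h$, the angle between $\zeta$ and $e_3$ is at most $45^\circ$. It follows that $\langle\zeta,y_j-y_{-N}\rangle\le0$ for $j\ge-N$. Define

$$\lambda\tilde H(y)=h^2\Big(H_0(y)-\min_{\mathcal B}H_0\Big)+\langle\zeta,y-y_{-N}\rangle_+\qquad(y\in\mathcal B),$$

and $\tilde H=+\infty$ outside $\mathcal B$.

Start at rest from $y_{-N-1}$. The second term has subgradient $\zeta$ at $y_{-N}$, so the first step leads to $y_{-N}$. That term has subgradient zero at all later points. The additional force used for $j=0$ belongs to the normal cone of $\mathcal B$ at $y_1$. Thus (29) holds along the entire prescribed sequence.

Finally, $\zeta$ and $v_{-N}$ are $O(h)$, so $\lambda\varphi_0=O(h^2)=O((1-\beta)^2)$. ∎

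Viewed as a one-block problem in $y$ with $F=0$, the same example shows that the term $\kappa\sqrt{\lambda\Delta}$ in Theorem 1(b) has the correct order.

## 6 Conclusion

We have proved convergence of AAPB with prescribed extrapolation parameters, with the changing kernel used in its implementation, and without a test at each iteration. For convex regularizers, the safe range of $\lambda\varphi_0/\|M\|^2$ has exact order $(1-\beta)^2$. For support constraints, every constant $\beta<1$ is admissible with a step size independent of the ReLU instance.

The constants in Theorem 2 are conservative, and that theorem does not cover the full step $\lambda=1$. The optimal dependence on $\beta$ for support constraints remains open. We also do not exclude escape to infinity for noncoercive regularizers, where the infimum of (1) need not be attained [8].
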